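\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}

\title{\bf The Exact Minimax Risk of the Sparse Gaussian Mixture Model and a Posterior That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimation of the mean matrix of $n$ observations from a mixture of $K$ Gaussian distributions in $\R^p$ whose centers share a support of size $s$. The minimax risk has been known up to constant factors. We determine it up to a factor $1+o(1)$, for fixed or growing $K$, provided that $\log K=o(s)$ and that $sK$ is small compared with $s\log(ep/s)+n\log K$. It equals $n\Psi_K(s\log(p/s)/n)$, where $\Psi_K$ is defined by a variational problem over $K$-point distributions. For fixed $K$, the formula shows that the costs of the unknown support and of the unknown labels do not add. The posterior mean under an explicit spike-and-slab prior attains this risk without knowledge of $s$ or $K$. When $K$ or $s\log(p/s)/n$ diverges, the risk is asymptotic to $2s\log(p/s)+2n\log K$, even if the noise covariance is only known to be bounded by the identity. In that regime, under isotropic noise, the worst-case squared contraction radius of the posterior is asymptotic to $2s\log(p/s)+4n\log K$.
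\end{abstract}

\section{Introduction}

Clustering is often applied to data, such as gene expression profiles, in which features outnumber observations and only a few features separate the groups. The usual idealization is a mixture of $K$ Gaussian distributions in $\R^p$ whose centers vanish outside a common set of $s$ coordinates. We ask how well the $p\times n$ matrix of means can be estimated in squared Frobenius norm.

On the frequentist side, minimax rates for matrices with clustered columns were found in \cite{GLMZ,KLTZ}. Yao, Xie and Xu \cite{YXX}, whose work is our starting point, added joint sparsity. Their Theorems 2.1 and 2.2 give the rate $s\log p+n\log K$. They assume $K\log n\lesssim\log p$, $K\le s\le p/4$, $s\to\infty$ and $p/n\to\infty$, together with a separation condition and a norm bound. The recent paper \cite{PRH} treats a different target, the mixing measure of a sparse mixture.

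On the Bayesian side, Theorem 3.1 of \cite{YXX} gives contraction of a spike-and-slab LASSO posterior at squared radius $M(s\log p+n\log K_{\max})$. Here $M$ is a large constant and $K_{\max}$ is a prescribed bound on $K$. The general theorems of \cite{GVZ,BN} for unions of subspaces, applied to this model, give the adaptive rate $sK+s\log(ep/s)+n\log K$. All of these results leave a constant factor undetermined.

Exact constants are known for simpler structures. The minimax risk for sparse normal means is asymptotic to $2s\log(p/s)$ \cite{DJHS,J}, and Bayesian attainment of this constant is studied in \cite{Song}. For particular sparse spiked priors, thresholds and limiting Bayes risks appear in \cite{BMVVX,BMR,NZ}. Empirical Bayes denoising of clustered means is analyzed in \cite{SG}. To our knowledge, the minimax constant for the mixture model has not been found before, even for $K=2$ or without sparsity.

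We make three contributions. First, we find the exact asymptotic minimax risk (Theorem \ref{thm:minimax}). Second, we show that the mean of one explicit posterior attains it adaptively, and we find the exact contraction radius of that posterior when the risk per observation diverges (Theorems \ref{thm:post} and \ref{thm:radius}). Third, in the same regime, we find the exact minimax risk under an unknown noise covariance (Theorem \ref{thm:cov}). No separation condition, norm bound, bound $K_{\max}$, or condition on $p/n$ is used.

Section \ref{sec:model} describes the model, its minimax risk and the prior. Section \ref{sec:theory} states the results on the posterior, and Section \ref{sec:disc} lists what remains open. The proofs are in the appendices.

\medskip\noindent\textbf{Notations:}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\langle\cdot,\cdot\rangle$ for its inner product. The letter $C$ denotes a universal constant that may change from line to line, and $Z,Z'$ denote independent standard Gaussian arrays. For a random vector $W$ with finitely many values, $I(W)$ is the mutual information between $W$ and $W+Z$, and
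\[
\mmse(W)=\E\|W-\E(W\mid W+Z)\|^2,\qquad \mmse_t(W)=t^{-1}\mmse(\sqrt t\,W).
\]
For a pair $(U,V)$ with finitely many values, $D(V\mid U)$ is the Kullback--Leibler divergence of the law of $(U+Z,V+Z')$ from that of $(U+Z,Z')$. Equivalently,
\begin{equation}\label{eq:D}
D(V\mid U)=\tfrac12\E\|V\|^2-I(U,V)+I(U).
\end{equation}

\section{Model}\label{sec:model}

\subsection{Gaussian mixture model and clustering}

We observe the $p\times n$ matrix $Y=\theta+E$, where the columns of $E$ are independent $N_p(0,\Sigma)$. The mean is $\theta=\mu L^T$, where $\mu\in\R^{p\times K}$ holds the centers and $L$ is the membership matrix. Thus $\theta$ belongs to
\[
\Theta(s,K)=\{\theta\in\R^{p\times n}:\ \theta\text{ has at most $s$ nonzero rows and at most $K$ distinct columns}\}.
\]
Throughout, $1\le s\le p$ and $2\le K\le n$. We take $\Sigma=I_p$ unless stated otherwise. Put
\[
b(j)=j\log\frac{ep}{j},\quad b(0)=0,\qquad H=b(s)+n\log K,\qquad h=\frac sn\log\frac ps .
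\]
The function $b$ is increasing and concave on $[0,p]$, and $b(j)-j\le\log\binom pj\le b(j)$. Limits are taken as $n\to\infty$, with $p,s,K$ depending on $n$.

\begin{assumption}\label{a1} (Low rank) $sK=o(H)$.\end{assumption}
\begin{assumption}\label{a2} (Enough active features) $\log K=o(s)$.\end{assumption}

The conditions of \cite{YXX} imply Assumption \ref{a2}. They imply Assumption \ref{a1} whenever $s\log p\lesssim H$, for instance when $s\le p^{1-c}$ for a fixed $c>0$. In general the support term is $s\log(p/s)$ rather than $s\log p$, as the last display in their proof of the lower bound also reads. Our assumptions allow $p\le n$, $s=p$, and $K$ as large as a power of $n$.

\subsection{Minimax risk}

Define
\begin{equation}\label{eq:Psi}
\Psi_K(h)=\sup\big\{\mmse(U)+\E\|V\|^2:\ (U,V)\text{ takes at most $K$ values},\ D(V\mid U)\le h\big\},
\end{equation}
where $U$ and $V$ may have any finite dimensions. One can think of $(U,V)$ as the center of a random observation. The part $U$ lies in rows that can be located, and it costs its Bayes risk. The part $V$ lies in rows that cannot be located, and all of its energy is lost. The constraint says that the evidence for the latter rows does not exceed the cost of searching for them.

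\begin{theorem}\label{thm:minimax}
Under Assumptions \ref{a1} and \ref{a2},
\[
\inf_{\hat\theta}\sup_{\theta\in\Theta(s,K)}\E\|\hat\theta-\theta\|^2=(1+o(1))\,n\,\Psi_K(h).
\]
If in addition $H/n\to\infty$, this equals $(2+o(1))\{s\log(p/s)+n\log K\}$.
\end{theorem}

The lower bound requires a prior under which no subset of the rows carrying $V$ can be located. We obtain one by cutting $V$ into rows that each add the same amount of divergence. The upper bound is a consequence of Theorem \ref{thm:post}.

\begin{proposition}\label{prop:psi}
Let $\rho_K$ be the supremum of $\mmse(U)$ over vectors $U$ with at most $K$ values.
\begin{enumerate}
\item[(a)] The function $\Psi_K(h)-2h$ is continuous and nondecreasing on $[0,\infty)$. It equals $\rho_K$ at $h=0$ and tends to $2\log K$ as $h\to\infty$.
\item[(b)] We have $0<\rho_K\le(K-1)(1-K^{-2/(K-1)})<2\log K$, and $\rho_K/\log K\to2$ as $K\to\infty$.
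\end{enumerate}
In particular $n\Psi_K(h)\le2H$, and $n\Psi_K(h)\asymp H$ under Assumption \ref{a1}.
\end{proposition}

\begin{remark}
Fix $K$, and let $s\to\infty$ with $s=o(n)$. If the support is known, the minimax risk is asymptotic to $n\rho_K$; this is the case $p=s$ of the theorem. The classical price of an unknown support is $2s\log(p/s)$. For every sufficiently large fixed $h$, the minimax risk exceeds the sum of these two quantities by a positive multiple of $n$. For $K=2$, the coefficient of $n$ that remains after subtracting $2s\log(p/s)$ rises from $\rho_2\le3/4$ to $2\log2>1.38$.
\end{remark}

\begin{remark}
The priors in the lower bound satisfy $\|\theta\|^2=O(H)$. The constraint $\|\theta\|^2=O(sn)$ of \cite{YXX} therefore does not change the answer when $\log(p/s)=o(n)$.
\end{remark}

\subsection{Bayesian sparse Gaussian mixture model}

A \emph{model} is a pair $J=(T,\cC)$, where $T\subset[p]$ and $\cC$ is a partition of $[n]$ into $k$ nonempty blocks. Let $\cV_J$ be the space of matrices whose rows outside $T$ vanish and whose columns are constant on each block. Its dimension is $d_J=|T|k$. Put $H_J=b(|T|)+n\log k$ and $\omega_J=\omega(T)\omega(\cC)$, where
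\[
\omega(T)=2^{-|T|-1}\binom p{|T|}^{-1},\qquad
\omega(\cC)=\binom{n-1}{k-1}^{-1}\frac{\prod_{c\in\cC}|c|!}{n!}.
\]
Fix a hyperparameter $\gamma$ with $1/\log n\le\gamma\le1/4$. The prior on the model $J$ and the mean matrix $X$ is the probability measure
\begin{equation}\label{eq:prior}
\Pi(J,dX)\ \propto\ \omega_J\,e^{-\gamma H_J}\Big(\frac{\gamma^4}{2\pi}\Big)^{d_J/2}e^{-\|X\|}\,dX,\qquad X\in\cV_J .
\end{equation}
Here $dX$ is Lebesgue measure on $\cV_J$, or a unit mass at $0$ if $T=\emptyset$. We use the likelihood $\exp(-\|Y-X\|^2/2)$ and write $\hat\theta$ for the posterior mean of $X$.

The ingredients are familiar. The support weights are of the type used in \cite{CV}. The partition weights are of the mixture-of-finite-mixtures type \cite{MH}. The elliptical Laplace slab and the complexity penalty come from \cite{GVZ}. There the penalty has a large coefficient. Here its coefficient $\gamma$ will tend to zero, which makes exact constants possible.

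\section{Theoretical Properties}\label{sec:theory}

\subsection{Risk of the posterior mean and posterior contraction}

\begin{theorem}\label{thm:post}
Suppose that $K(s+\log n)\le\gamma^4H$. Then, for every $\theta\in\Theta(s,K)$ and $x>0$,
\begin{gather*}
\E\|\hat\theta-\theta\|^2\le n\Psi_K(h)+C\sqrt\gamma\,H,\\
\E\,\Pi\big\{\|X-\theta\|^2\ge n\Psi_K(h)+2n\log K+x\mid Y\big\}\le C\sqrt\gamma\,H/x .
\end{gather*}
\end{theorem}

The proof has two steps. An exchangeability identity determines the marginal likelihood up to a small error, at the true noise level and at a slightly larger one. The difference between the two values then bounds the risk, through Stein's identity.

\begin{remark}\label{rem:gamma}
The prior does not involve $s$ or $K$. By treating $K\le\sqrt n$ and $K>\sqrt n$ separately, one sees that $K\log(n/K)\le Cn\log K/\log n$. Hence, when $\log K\le s$,
\begin{equation}\label{eq:cond}
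K(s+\log n)\le2sK+CH/\log n .
\end{equation}
So under Assumptions \ref{a1} and \ref{a2} the hypothesis holds whenever $\gamma\to0$ slowly enough. The single choice $\gamma=(\log n)^{-1/5}$ makes $\hat\theta$ asymptotically exactly minimax along all sequences with $K\log n\lesssim\log p$, $K\le s\le p^{1-c}$ and $s\to\infty$.
\end{remark}

When $H/n\to\infty$, the radius in Theorem \ref{thm:post} cannot be reduced for this posterior.

\begin{theorem}\label{thm:radius}
Suppose that $\gamma\to0$, $K(s+\log n)\le\gamma^4H$, $H/n\to\infty$, and Assumption \ref{a2} holds. Put $R_n=2s\log(p/s)+4n\log K$. For every $\varepsilon>0$,
\[
\sup_{\theta\in\Theta(s,K)}\E\,\Pi\{\|X-\theta\|^2\ge(1+\varepsilon)R_n\mid Y\}\to0 .
\]
Moreover, there are $\theta_n\in\Theta(s,K)$ under which $\E\,\Pi\{\|X-\theta_n\|^2\le(1-\varepsilon)R_n\mid Y\}\to0$.
\end{theorem}

\subsection{Unknown covariance}

As in \cite{YXX}, we now allow an unknown covariance with bounded spectrum. We assume that the upper bound is known, and rescale the data so that $\Sigma\preceq I_p$. Let $\hat\theta_t(y)$ be the posterior mean under the likelihood $\exp(-t\|y-X\|^2/2)$, and define
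\[
\tilde\theta=\frac1{1-\gamma}\int_\gamma^1\E\big[\hat\theta_t\big(Y+\sqrt{1/t-1}\,Z\big)\mid Y\big]\,dt .
\]
This is a continuous version of the progressive mixture rule \cite{Cat}. Identities that link risks integrated over the noise level to divergences go back to \cite{GLX,Ver}.

\begin{theorem}\label{thm:cov}
For all $s$, $K$, $\theta\in\Theta(s,K)$, $\Sigma\preceq I_p$ and $x>0$,
\begin{gather}
\E\,\Pi\{\|X-\theta\|^2\ge x\mid Y\}\le\exp\{CH+CsK\log(1/\gamma)-\gamma x/10\},\label{eq:rate}\\
\E\|\tilde\theta-\theta\|^2\le(2+C\gamma)H+CsK\log(1/\gamma).\label{eq:prog}
\end{gather}
Consequently, if Assumptions \ref{a1} and \ref{a2} hold and $H/n\to\infty$, then
\[
\inf_{\hat\theta}\ \sup_{\theta\in\Theta(s,K),\ \Sigma\preceq I_p}\E\|\hat\theta-\theta\|^2=(2+o(1))\{s\log(p/s)+n\log K\}.
\]
\end{theorem}

With $\gamma=1/4$, inequality \eqref{eq:rate} gives contraction at the rate $H+sK$ without Assumptions \ref{a1} and \ref{a2}. That rate is the one provided by \cite{GVZ}. What is new in the theorem is the leading constant in \eqref{eq:prog} and its optimality.

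\section{Discussion}\label{sec:disc}

We have replaced the minimax rate of the sparse Gaussian mixture model by an exact asymptotic formula, and have shown that a posterior mean attains it adaptively. Several questions are not settled here. We do not find the constant when $sK$ is comparable to $H$, or when $s\lesssim\log K$. When $H/n$ stays bounded, we do not claim that the radius in Theorem \ref{thm:post} is sharp, and we do not find the constant under an unknown covariance. Our posterior results concern the prior \eqref{eq:prior}, not the spike-and-slab LASSO prior of \cite{YXX}, and we make no claim about polynomial-time computation.

\appendix
\section{Proofs for Section \ref{sec:model}}

We use the I--MMSE theorem \cite{GSV} in the following form. The function $t\mapsto I(\sqrt tW)$ is continuous on $[0,\infty)$ and vanishes at $0$. Its derivative is $\mmse_t(W)/2$, which is continuous and nonincreasing. In particular $\mmse(W)\le2I(W)$.

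The quantities $I$, $\mmse$ and $D$ are invariant under linear isometries and continuous in the atoms. By \eqref{eq:D}, we have the chain rule $D(V,V'\mid U)=D(V\mid U)+D(V'\mid U,V)$.

\begin{lemma}\label{lem:info}
Let $0<t<1$ and $h,x\ge0$.
\begin{enumerate}
\item[(a)] $D(\sqrt tV\mid\sqrt tU)\le D(V\mid U)\le D(V\mid U,U')$.
\item[(b)] $\mmse_t(U,V)\ge\mmse(U)+\E\|V\|^2-2D(V\mid U)/(1-t)$.
\item[(c)] $\Psi_K(h+x)\le\Psi_K(h)/t+2x/(1-t)$.
\item[(d)] For each integer $q\ge1$ there is a random vector $\xi_q\in\R^q$, with at most $q$ values and at most one nonzero coordinate, such that $\|\xi_q\|^2\le2\log q$ and $\mmse(\xi_q)\ge2\log q-C(\log q)^{3/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both inequalities are instances of data processing. For the first, apply the channel $y\mapsto\sqrt ty+\sqrt{1-t}\,Z$ with fresh noise. For the second, discard the observation of $U'$.

(b) Use \eqref{eq:D} for $(U,V)$, and $D\ge0$ for $\sqrt t(U,V)$. This gives
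\[
I(U,V)-I(\sqrt tU,\sqrt tV)\ge I(U)-I(\sqrt tU)+\tfrac{1-t}2\E\|V\|^2-D(V\mid U).
\]
The left side is at most $\frac{1-t}2\mmse_t(U,V)$, and $I(U)-I(\sqrt tU)\ge\frac{1-t}2\mmse(U)$.

(c) Let $(U,V)$ be feasible in \eqref{eq:Psi} at level $h+x$. By continuity, there is $\beta\in[0,1]$ with $D(\sqrt\beta V\mid U)=\min\{x,D(V\mid U)\}$. Put $U'=(U,\sqrt\beta V)$ and $V'=\sqrt{1-\beta}\,V$. The chain rule gives $D(V'\mid U')\le h$, so $\sqrt t(U',V')$ is feasible at level $h$ by (a). By (b), its value is at least $t\{\mmse(U)+\E\|V\|^2-2x/(1-t)\}$.

(d) For $q\le2$ take $\xi_q=0$. Otherwise let $a^2=2\log q$, and let $V$ be $a$ times a uniformly chosen basis vector of $\R^q$. Jensen's inequality over the noise in the $q-1$ null coordinates gives
\[
D(V\mid0)\le\E\log(1+q^{-1}e^{a^2/2+aZ})\le\log2+a,
\]
where $Z$ is scalar. Take $\xi_q=\sqrt tV$ with $t=1-(\log q)^{-1/4}$, and apply (b) with $U=0$.
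\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:psi}]
(a) For a feasible pair, \eqref{eq:D} gives
\[
\mmse(U)+\E\|V\|^2\le2I(U)+\E\|V\|^2=2D(V\mid U)+2I(U,V)\le2h+2\log K .
\]
Appending the constant coordinate $\sqrt{2x}$ to $V$ adds $x$ to the divergence and $2x$ to the value. So $\Psi_K(h)-2h$ is nondecreasing, and continuity follows from Lemma \ref{lem:info}(c).

If $D(V\mid U)=0$, then $V+Z'$ is standard Gaussian and $V=0$. Hence $\Psi_K(0)=\rho_K$. For the limit, take $U=0$ and let $V$ be $a$ times a uniformly chosen basis vector of $\R^K$. Then $\E\|V\|^2-2D(V\mid0)=2I(V)\to2\log K$ as $a\to\infty$.

(b) After a translation we may assume $U\in\R^m$ with $m=K-1$. The isoperimetric inequality for entropy \cite{DCT} says that the entropy power of a random vector in $\R^m$, times the trace of its Fisher information, is at least $m$. For $U+Z$ this reads $e^{2I(U)/m}\{m-\mmse(U)\}\ge m$. Now use $I(U)\le\log K$. Positivity of $\rho_K$ is clear, and its asymptotics follow from Lemma \ref{lem:info}(d).
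\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
For the upper bound, apply Theorem \ref{thm:post} with
\[
\gamma=\max\big\{1/\log n,\ (K(s+\log n)/H)^{1/4}\big\},
\]
which tends to zero by \eqref{eq:cond}.

For the lower bound, put $q=\lfloor p/s\rfloor$. Since $s=o(H)$, we have $s\log q=s\log(p/s)-o(H)$. By passing to subsequences, it suffices to treat two cases. In both we place one nonzero row in each of several blocks of $q$ rows, as in the independent-blocks prior of \cite{J}.

\medskip\noindent\textbf{Case 1: $H/n\to\infty$.}
Fix $\varepsilon>0$ and $q_0\ge2$ with $\mmse(\xi_{q_0})\ge(2-\varepsilon)\log q_0$. Let $m=\lfloor\log K/\log q_0\rfloor$, and let $U^0$ consist of $m$ independent copies of $\xi_{q_0}$. Then $U^0$ has at most $K$ values, and its dimension is $r=mq_0=o(s)$.

Fill the first $r$ rows of $\theta$ with $n$ independent copies of $U^0$. Take $s-r$ further blocks of $q$ rows. In each block, let all columns equal $\xi_q/\sqrt n$, with an independent copy of $\xi_q$ for each block. The remaining rows are zero. This prior $\pi$ is supported on $\Theta(s,K)$, and its Bayes risk is
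\begin{equation}\label{eq:bayes}
n\mmse(U^0)+(s-r)\mmse(\xi_q)=n\mmse(U^0)+2s\log(p/s)+o(H).
\end{equation}
Since $n=o(H)$, we have $n\mmse(U^0)\ge(2-\varepsilon)n\log K-o(H)$. Let $\varepsilon\to0$ and use $\Psi_K(h)\le2h+2\log K$. This proves both assertions of the theorem in this case.

\medskip\noindent\textbf{Case 2: $K$ is fixed and $h\to h_0<\infty$.}
Here $s\to\infty$ and $s=o(n)$. By continuity of $\Psi_K$, it suffices to fix a $K$-valued pair $(U,V)\in\R^{r_1}\times\R^{r_2}$ with $V=0$ or $D(V\mid U)<h_0$, and to prove the lower bound $n\{\mmse(U)+\E\|V\|^2\}-o(n)$. If $V=0$, fill $r_1$ rows with independent copies of $U$. From now on assume $D(V\mid U)<h_0$.

\emph{Step 1: cutting $V$ into rows.} Put $\lambda=(\log q)/n$, so that $s\lambda\to h_0$. We construct scalar variables $W_1,W_2,\dots$ from the coordinates of $V$, taken in order. Let $v$ be what remains of the current coordinate, and let $G=(U,W_1,\dots,W_{j-1})$. If $D(v\mid G)\le\lambda$, set $W_j=v$ and move to the next coordinate. Otherwise choose $\beta$ with $D(\sqrt\beta v\mid G)=\lambda$, set $W_j=\sqrt\beta v$, and continue with $\sqrt{1-\beta}\,v$.

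Every step is an isometry. By the chain rule, the procedure stops after $m\le r_2+D(V\mid U)/\lambda$ steps, and $m\le s-r_1$ for large $n$. The chain rule and Lemma \ref{lem:info}(a) give
\begin{equation}\label{eq:core}
D(W_A\mid U)\le\sum_{j\in A}D(W_j\mid U,W_1,\dots,W_{j-1})\le|A|\lambda\qquad\text{for all }A\subset[m].
\end{equation}
This is Shapley's argument that marginal vectors lie in the core of a convex game \cite{Sh}.

\emph{Step 2: the prior.} Draw $n$ independent copies of $(U,W)$. Put the copies of $U$ in the first $r_1$ rows, and call this submatrix $\mathbf U$. Take $m$ further blocks of $q$ rows. In block $j$, put the copies of $W_j$ in a uniformly chosen row $\tau_j$, independently over $j$. Call the union of these blocks $\mathbf V$. All other entries are zero, so the resulting matrix lies in $\Theta(s,K)$.

\emph{Step 3: $D(\mathbf V\mid\mathbf U)=o(n)$.} For $A\subset[m]$ let
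\[
f_A(y,y')=\E\big[e^{\langle y',W_A\rangle-\|W_A\|^2/2}\mid U+Z=y\big].
\]
For a vector $\tau'$ of positions, let $L_A(\tau')$ be the product of $f_A$ over the $n$ columns of $Y$, with $y$ read from the first $r_1$ rows and $y'$ from the rows $(\tau'_j)_{j\in A}$. Then
\[
D(\mathbf V\mid\mathbf U)=\E\log\Big\{q^{-m}\sum_{\tau'}L_{[m]}(\tau')\Big\}.
\]
Condition on $\tau$, the first $r_1$ rows of $Y$, and the rows $\tau_j$ of $Y$. If $\tau'$ agrees with $\tau$ exactly on $A$, the conditional mean of $L_{[m]}(\tau')$ is $L_A(\tau)$. There are at most $q^{m-|A|}$ such $\tau'$. By \eqref{eq:core}, $\E\log L_A(\tau)=nD(W_A\mid U)\le|A|\log q$. Jensen's inequality therefore gives
\[
D(\mathbf V\mid\mathbf U)\le\E\log\sum_Aq^{-|A|}L_A(\tau)\le m\log2+\E\max_A\{\log L_A(\tau)-\E\log L_A(\tau)\}.
\]
Let $\kappa$ be the largest norm of an atom of $(U,V)$. Each $\log f_A$ is $2\kappa$-Lipschitz, being a difference of two log-sums of exponentials with slopes of norm at most $\kappa$. Thus $\log L_A(\tau)$ is a sum of $n$ independent sub-Gaussian terms whose parameter depends only on $\kappa$. The expected maximum over $2^m$ sets is $O(\sqrt{nm})=o(n)$.

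\emph{Step 4: conclusion.} Fix $t<1$ and use the law of $\sqrt t(\mathbf U,\mathbf V)$ as the prior. By Lemma \ref{lem:info}(b), its Bayes risk is at least $tn\{\mmse(U)+\E\|V\|^2\}-o(n)$. Let $t\to1$.
\end{proof}

\section{Proofs for Section \ref{sec:theory}}

\subsection{Proof architecture}

Fix $\theta\in\Theta(s,K)$, and let $S$ be its set of nonzero rows. Let $(J,X)$, with $J=(T,\cC)$, be a draw from the posterior, and put $u=X-\theta$. The symbol $\E$ now averages over both the data and this draw. Let $\bar\Pi$ be the right side of \eqref{eq:prior} multiplied by the constant $e^{\|\theta\|}$. Define
\[
\ell_t(x)=\sqrt t\,\langle E,x-\theta\rangle-\tfrac t2\|x-\theta\|^2,\qquad \cZ=\int e^{\ell_1}\,d\bar\Pi .
\]
The posterior is $e^{\ell_1}\bar\Pi/\cZ$.

For $A\subset S$, let $\theta_A$ be $\theta$ with the rows outside $A$ set to zero. Let $P_A$ be the law of $\theta_A$ after a uniformly random permutation of its columns. Let $U$ be a uniformly chosen column of $\theta$, and write $U_A$ for its subvector indexed by $A$. Define
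\[
\Lambda_t(A)=\log\int e^{\ell_t}\,dP_A,\qquad F_t(A)=nI(\sqrt t\,U_A)+\tfrac t2\|\theta-\theta_A\|^2 .
\]
Information quantities of $U_A$ are always computed for fixed $A$, and may then be evaluated at a random set. Comparing a permutation mixture such as $P_A$ with its i.i.d.\ counterpart is a standard device of compound decision theory \cite{GR}.

\begin{lemma}\label{lem:mass}
For every model $J$, every $x\in\cV_J$ and every $A\subset S$,
\begin{align}
\log\cZ&\ge\ell_1(x)-\|x-\theta\|-(1+C\gamma)H_J-4d_J\log(1/\gamma)-1,\label{eq:point}\\
\log\cZ&\ge\Lambda_1(A)-(1+\gamma)b(|A|)-\gamma n\log K-4sK\log(1/\gamma)-K\log n.\label{eq:orbit}
\end{align}
In particular $\log\cZ\ge-B$, where $B=(1+C\gamma)H+4sK\log(1/\gamma)$.
\end{lemma}

\begin{lemma}\label{lem:frac}
Let $t\in[\gamma,1]$ and $a=1/(1+\gamma)$. Let $\Xi$ be a centered Gaussian matrix whose covariance, as a vector, is at most $tI$. Put
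\[
\cW=\int\exp\big\{\langle\Xi,x-\theta\rangle-\tfrac t2(1-\gamma/4)\|x-\theta\|^2\big\}\,d\bar\Pi(J,x).
\]
Then $\log\E\cW^a\le C\gamma H$. Consequently $\E\|u\|^2\le CB/\gamma$ whenever $\Sigma\preceq I_p$.
\end{lemma}

The next lemma takes the place of the usual tests and sieves.

\begin{lemma}\label{lem:exch}
Let $\Sigma=I_p$, $t\in(0,1]$ and $A=T\cap S$. Then
\[
\E\exp\big\{\ell_t(X)-\ell_1(X)+\log\cZ-\Lambda_t(A)+b(|A|)+\gamma H_J+d_J-4\gamma^4\|u\|^2-\|u\|\big\}\le e^{K+2s}.
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Assume the conditions of Theorem \ref{thm:post}. For $t\in(0,1]$ and any random set $A'$ with $T\cap S\subset A'\subset S$,
\[
\E|\Lambda_t(A')+F_t(A')|\le C\gamma^{3/2}H .
\]
\end{lemma}

\subsection{Proofs of the auxiliary lemmas}

We first record two properties of the weights. There are $\binom{n-1}{k-1}$ compositions of $n$ into $k$ parts, and each partition into $k$ blocks has $k!$ orderings. Also $\sum_{j\ge i}\binom ji2^{-j-1}=1$. Hence
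\begin{equation}\label{eq:weights}
\sum_{\cC:\,|\cC|=k}\omega(\cC)=\frac1{k!},\qquad
\sum_{T\supset A}\omega(T)\le\binom p{|A|}^{-1}\le e^{|A|-b(|A|)} .
\end{equation}
In particular $\sum_J\omega_J\le2$.

\begin{proof}[Proof of Lemma \ref{lem:mass}]
Let $x\in\cV_J$, and let $Z$ be standard Gaussian on $\cV_J$. Substitute $X=x+Z$ and apply Jensen's inequality, using $\E\|x+Z\|\le\|x\|+\sqrt{d_J}$. The contribution of $J$ to $\cZ$ is then at least
\begin{equation}\label{eq:local}
\omega_Je^{-\gamma H_J}\gamma^{2d_J}e^{\ell_1(x)+\|\theta\|-\|x\|-\sqrt{d_J}}
\ \ge\ \omega_Je^{-\gamma H_J}\gamma^{3d_J}e^{\ell_1(x)+\|\theta\|-\|x\|}.
\end{equation}
A multinomial coefficient with $k$ parts is at most $k^n$. Treating $k\le\sqrt n$ and $k>\sqrt n$ separately gives $\log\binom{n-1}{k-1}\le Cn\log k/\log n\le C\gamma H_J$. So $\log(1/\omega_J)\le(1+C\gamma)H_J+d_J+1$, which proves \eqref{eq:point}. Taking $x=\theta$ gives $\log\cZ\ge-B$.

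Let $\cC^*$ be the partition of $[n]$ by equal columns of $\theta$, and let $k^*\le K$ be its size. Under $P_A$, the matrix is determined by a uniformly distributed ordered partition with the block sizes of $\cC^*$. Each ordered partition has probability $\binom{n-1}{k^*-1}\omega(\cC^*)$, and at most $k^*!$ of them give the same unordered partition $\cC$. The corresponding matrices lie in $\cV_{(A,\cC)}$ and have norm at most $\|\theta\|$.

For each such $\cC$, apply \eqref{eq:local} to the matrix with the largest value of $\ell_1$, and sum over $\cC$. Since $k^*!\binom{n-1}{k^*-1}\le n^K$, we obtain
\[
\cZ\ge\omega(A)\,e^{-\gamma b(|A|)-\gamma n\log K}\,\gamma^{3sK}\,n^{-K}e^{\Lambda_1(A)} .
\]
This implies \eqref{eq:orbit}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frac}]
Put $\tau=t(1-\gamma/2)$. We have
\[
\|\theta\|-\|x\|\le\|x-\theta\|\le\frac{t\gamma}8\|x-\theta\|^2+\frac2{\gamma^2}.
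\]
Let $\Xi_J$ be the projection of $\Xi$ on $\cV_J+\R\theta$. Completing the square bounds the contribution of $J$ to $\cW$ by
\[
\cW_J=e^{2/\gamma^2}\omega_Je^{-\gamma H_J}(\gamma^4/\tau)^{d_J/2}\exp\{\|\Xi_J\|^2/(2\tau)\}.
\]
Since $\gamma\le1/4$, we have $1-at/\tau\ge\gamma/4$ and $(\gamma^4/\tau)^a\le(2\gamma^3)^{4/5}\le\gamma/4$. The first inequality gives $\E\exp\{a\|\Xi_J\|^2/(2\tau)\}\le(4/\gamma)^{(d_J+1)/2}$. Using $\cW^a\le\sum_J\cW_J^a$ and $a\gamma=1-a$, we get
\[
\E\cW^a\le e^{2/\gamma^2}(4/\gamma)^{1/2}\sum_J\omega_J^a\,(e^{-H_J})^{1-a}.
\]
Now $\sum_Je^{-H_J}\le n(p+1)$, so by H\"older's inequality the sum is at most $2\{n(p+1)\}^\gamma$. The first claim follows, because $\gamma^{-3}\le\log^3n\le CH$ and $\log\{n(p+1)\}\le CH$.

For $t=1$ and $\Xi=E$,
\begin{equation}\label{eq:mgf}
\E(e^{\gamma\|u\|^2/8}\mid Y)=\cW/\cZ\le e^B\cW .
\end{equation}
The second claim follows from Jensen's inequality.
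\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exch}]
\emph{Step 1: an identity.} Fix $A\subset S$. Let $Q$ be a finite measure that is invariant under column permutations and is supported on matrices whose rows in $S\setminus A$ vanish. We claim that
\begin{equation}\label{eq:identity}
\E\Big[e^{-\Lambda_t(A)}\int e^{\ell_t}\,dQ\Big]=Q(\R^{p\times n}).
\end{equation}
Let $\phi$ be the standard Gaussian density, and put $f_Q(y)=\int\phi(y-\sqrt tx)\,Q(dx)$. The variable in brackets is $f_Q/f_{P_A}$ evaluated at $\sqrt t\theta+E$. This ratio does not depend on the rows in $S\setminus A$, and it is invariant under column permutations. Its mean is therefore unchanged if we replace $\theta$ by an independent draw from $P_A$. The argument then has density $f_{P_A}$, and \eqref{eq:identity} follows.

\emph{Step 2: a symmetric localization of the prior.} Put $\delta=e^2\gamma^4\le8\gamma^4$ and
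\[
\Delta(x)=\sum_{i=1}^n\min_{i'}\|x_{\cdot i}-\theta_{\cdot i'}\|^2 .
\]
The function $\Delta$ is invariant under column permutations, and $\Delta(x)\le\|x-\theta\|^2$. Define
\[
Q_A(dx)=\sum_{J:\,T\cap S=A}\omega_J\,(\delta/2\pi)^{d_J/2}e^{-\delta\Delta(x)/2}\,dx|_{\cV_J}.
\]
Step 1 applies to $Q_A$. On $\cV_J$, the function $\Delta$ is the squared distance to a set of at most $K^k$ matrices. So the term $J$ has mass at most $\omega_JK^k$, and by \eqref{eq:weights} the total mass of $Q_A$ is at most $e^{K+s-b(|A|)}$.

\emph{Step 3: conclusion.} Write out the posterior in the expectation to be bounded. The factors $e^{\ell_1}$, $\cZ$ and $e^{-\gamma H_J}$ cancel, and $e^{\|\theta\|-\|X\|-\|u\|}\le1$. The expectation is therefore at most
\[
\sum_{A\subset S}e^{b(|A|)}\,\E\Big[e^{-\Lambda_t(A)}\int e^{\ell_t}\,dQ_A\Big]\le2^se^{K+s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
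Define $\tilde\Lambda_t(A)$ like $\Lambda_t(A)$, but with the $n$ columns drawn independently and uniformly from those of $\theta_A$. The drawn cluster sizes equal the true ones with probability at least $(n+1)^{-K}$ \cite[Theorem 11.1.4]{CT}. Given this event, the drawn matrix has law $P_A$. Hence $\tilde\Lambda_t(A)\ge\Lambda_t(A)-K\log(n+1)$. By \eqref{eq:identity}, $\E e^{\tilde\Lambda_t(A)-\Lambda_t(A)}=1$. It follows that
\[
\E\max_{A\subset S}|\tilde\Lambda_t(A)-\Lambda_t(A)|\le K\log(n+1)+\log(1+2^s)\le C\gamma^4H .
\]

For $c\in\cC^*$, let $w_c=|c|/n$, and let $\mu_c$ be the corresponding column of $\theta_A$. Let $c(i)$ be the block that contains $i$, and set
\[
g_i=\log\sum_cw_c\exp\big\{\sqrt t\langle E_{\cdot i},\mu_c-\mu_{c(i)}\rangle-\tfrac t2\|\mu_c-\mu_{c(i)}\|^2\big\}.
\]
The $g_i$ are independent, and $\sum_i\E g_i=-nI(\sqrt tU_A)$. Therefore
\begin{equation}\label{eq:decomp}
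\tilde\Lambda_t(A)+F_t(A)=\sum_i(g_i-\E g_i)-\sqrt t\,\langle E,\theta-\theta_A\rangle .
\end{equation}

We have $\E e^{g_i}=1$ and $g_i\ge-a_i$, where $a_i=\log(e/w_{c(i)})\ge1$. Apply the inequality $e^x\le1+x+\frac12x^2e^{\max(x,0)}$ to $x=\alpha g_i$ when $\alpha>0$, and to $x=\alpha(g_i+a_i)$ when $\alpha<0$. Since $y^2e^{y/2}\le3e^y$ for $y\ge0$, this gives
\[
\log\E e^{\alpha(g_i-\E g_i)}\le C\alpha^2a_i^2\qquad(|\alpha|\le1/2).
\]
The function $\log^2(ex)$ is concave on $[1,\infty)$, so $\sum_ia_i^2\le n\log^2(eK)$. The usual maximal inequality over the at most $2^s$ sets $A$, with $\alpha=\min\{1/2,\sqrt{s/n}/\log K\}$, yields
\[
\E\max_A\Big|\sum_i(g_i-\E g_i)\Big|\le C(s+\sqrt{sn}\log K)\le C\gamma^2H .
\]

It remains to bound the last term of \eqref{eq:decomp} at $A'$. Let $\chi^2=\sum_{j\in S}\langle E_{j\cdot},\theta_{j\cdot}\rangle^2/\|\theta_{j\cdot}\|^2$, so that $\E\chi^2\le s$. The rows of $X$ in $S\setminus A'$ vanish, so $\|\theta-\theta_{A'}\|\le\|u\|$. By Cauchy--Schwarz and Lemma \ref{lem:frac}, with $B\le CH$,
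\[
\E|\langle E,\theta-\theta_{A'}\rangle|\le\E(\chi\|u\|)\le C\sqrt{sH/\gamma}\le C\gamma^{3/2}H .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:post}}

We write $\eta$ and $\zeta$ for nonnegative random variables, changing from line to line, such that $\E\eta\le C\gamma^{3/2}H$ and $\E\zeta\le C\gamma^{1/2}H$. Thus $\eta/\gamma$ is of type $\zeta$. Since $\E\|u\|^2\le CH/\gamma$ and $\gamma^4H\ge1$, both $\gamma^4\|u\|^2$ and $\|u\|$ are of type $\eta$. Put
\[
A=T\cap S,\qquad\epsilon=\sqrt\gamma\le\tfrac12,\qquad t=(1-\epsilon)^2,\qquad M=n\mmse_t(U_A)+\|\theta-\theta_A\|^2 .
\]
For fixed $A$, the function $v\mapsto F_v(A)$ is concave, vanishes at $0$, and has derivative $M/2$ at $t$. Hence
\begin{equation}\label{eq:concave}
F_1(A)-F_t(A)\le\epsilon M,\qquad F_1(A)\ge tM/2 .
\end{equation}

\medskip\noindent\textbf{Step 1: two-sided bounds on $\cZ$.}
By \eqref{eq:orbit} and Lemma \ref{lem:conc}, for any random $A'$ with $A\subset A'\subset S$,
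\begin{equation}\label{eq:I}
\log\cZ\ge-F_1(A')-(1+\gamma)b(|A'|)-\gamma n\log K-\eta .
\end{equation}
Any random variable $\psi$ satisfies $\E\max(\psi,0)\le\log(1+\E e^\psi)$. So Lemmas \ref{lem:exch} and \ref{lem:conc} give, for $v\in\{t,1\}$,
\begin{equation}\label{eq:II}
\ell_v(X)-\ell_1(X)+\log\cZ\le-F_v(A)-b(|A|)-\gamma H_J-d_J+\eta .
\end{equation}
We combine these with $(v,A')=(1,A)$, with $v=1$ and general $A'$, and with $(v,A')=(t,A)$. The results are
\begin{gather}
\gamma H_J+d_J\le\gamma b(|A|)+\gamma n\log K+\eta,\label{eq:c1}\\
F_1(A)-F_1(A')\le b(|A'|)-b(|A|)+\gamma H+\eta,\label{eq:c2}\\
\ell_t(X)-\ell_1(X)\le F_1(A)-F_t(A)+\gamma H+\eta.\label{eq:c3}
\end{gather}

\medskip\noindent\textbf{Step 2: the missed rows are feasible for \eqref{eq:Psi}.}
By \eqref{eq:D}, $F_1(A)-F_1(S)=nD(U_{S\setminus A}\mid U_A)$. Take $A'=S$ in \eqref{eq:c2}, and recall that $b(s)=nh+s$. By Lemma \ref{lem:info}(a), the pair $\sqrt t(U_A,U_{S\setminus A})$ is feasible at level $h+(s+\gamma H+\eta)/n$. Its value is $tM/n$. Lemma \ref{lem:info}(c) and the bound $n\Psi_K(h)\le2H$ now give
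\begin{equation}\label{eq:M}
M\le\frac{n\Psi_K(h)}{t^2}+\frac{2(s+\gamma H+\eta)}{t(1-t)}\le n\Psi_K(h)+\zeta .
\end{equation}
In particular $\epsilon M$ is of type $\zeta$.

\medskip\noindent\textbf{Step 3: two inequalities for the draw.}
We have $\ell_t(X)-\ell_1(X)=\epsilon\{(1-\epsilon/2)\|u\|^2-\langle E,u\rangle\}$. So \eqref{eq:c3} and \eqref{eq:concave} give
\begin{equation}\label{eq:first}
(1-\epsilon/2)\|u\|^2-\langle E,u\rangle\le M+\zeta .
\end{equation}
Next apply \eqref{eq:point} with $x=X$. By \eqref{eq:II} with $v=1$, we have $\log\cZ\le-F_1(A)-b(|A|)+\eta$. By \eqref{eq:c1}, we have $H_J\le b(|A|)+n\log K+\eta/\gamma$ and $d_J\le\gamma H+\eta$. The two terms $b(|A|)$ cancel, and \eqref{eq:concave} yields
\begin{equation}\label{eq:second}
\langle E,u\rangle-\tfrac12\|u\|^2=\ell_1(X)\le n\log K-F_1(A)+\zeta\le n\log K-M/2+\zeta .
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.}
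Adding \eqref{eq:first} and \eqref{eq:second} gives $(1-\epsilon)\|u\|^2\le M+2n\log K+\zeta$. The right side has mean at most $CH$, so $\epsilon\|u\|^2$ is of type $\zeta$. Therefore
\begin{equation}\label{eq:final}
\|u\|^2\le M+2n\log K+\zeta,\qquad\|u\|^2-\langle E,u\rangle\le M+\zeta .
\end{equation}
The first inequality, \eqref{eq:M} and Markov's inequality prove the contraction statement.

The Jacobian of $\hat\theta$ with respect to $Y$ is the posterior covariance matrix, whose trace is integrable by Lemma \ref{lem:frac}. Stein's identity gives $\E\langle E,u\rangle=\E\tr\mathrm{Cov}(X\mid Y)$. Hence
\begin{equation}\label{eq:stein}
\E\|\hat\theta-\theta\|^2=\E\{\|u\|^2-\langle E,u\rangle\}\le\E M+C\sqrt\gamma\,H .
\end{equation}
Together with \eqref{eq:M}, this proves the risk bound.\qed

\subsection{Proof of Theorem \ref{thm:radius}}

The hypotheses imply Assumption \ref{a1}, so $R_n\asymp H$. By \eqref{eq:final}, \eqref{eq:M} and Proposition \ref{prop:psi}, we have $\E\max(\|u\|^2-R_n,0)=o(H)$ uniformly in $\theta$. This proves the first assertion. For the second it suffices to show that $\sup_\theta\E\|u\|^2\ge R_n-o(H)$, because then $\E|\|u\|^2-R_n|=o(H)$ along a nearly maximizing sequence.

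Fix $\varepsilon$ and $q_0$, and take the prior $\pi$ from Case 1 of the proof of Theorem \ref{thm:minimax}. Let $\theta^\pi$ be its Bayes estimator. We first show that $\hat\theta$ is nearly Bayes for $\pi$.

For $\theta$ in the support of $\pi$, the rows outside $[r]$ are constant across columns, and their total squared norm is at most $2s\log(p/s)$. Take $A'=A\cup([r]\cap S)$ in \eqref{eq:c2}. Since $b$ is subadditive,
\[
nD(U_{[r]\setminus A}\mid U_{[r]\cap A})=F_1(A)-F_1(A')\le b(r)+\gamma H+\eta .
\]
Here $b(r)=o(H)$, because $r=o(s)$. Fix $v\in(0,1)$, and apply Lemma \ref{lem:info}(a) and (b) to $\sqrt t(U_{[r]\cap A},U_{[r]\setminus A})$, with parameter $v$ in (b). Uniformly over the support of $\pi$, we obtain
\[
\E M\le n\mmse_{vt}(U_{[r]})+2s\log(p/s)+o(H).
\]
A Bayes risk is concave in the prior, so the $\pi$-average of $\mmse_{vt}(U_{[r]})$ is at most $\mmse_{vt}(U^0)=m\mmse_{vt}(\xi_{q_0})$. Recall that $t\to1$ and $nm=O(H)$, and let $v\to1$. By \eqref{eq:stein}, the $\pi$-average risk of $\hat\theta$ exceeds the Bayes risk \eqref{eq:bayes} by $o(H)$. Equivalently, $\E_\pi\|\hat\theta-\theta^\pi\|^2=o(H)$, where $\E_\pi$ also averages over $\theta\sim\pi$.

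Let the subscript $[r]$ denote the first $r$ rows. These contain $nr=O(H)$ entries. Applying Stein's identity on these rows to $\hat\theta$ and to $\theta^\pi$, and using Cauchy--Schwarz, we get
\begin{align*}
\E_\pi\tr\mathrm{Cov}(X\mid Y)&\ge\E_\pi\langle E_{[r]},\hat\theta_{[r]}\rangle\\
&\ge\E_\pi\langle E_{[r]},\theta^\pi_{[r]}\rangle-\sqrt{nr\cdot o(H)}=n\mmse(U^0)-o(H).
\end{align*}
Finally, $\E_\pi\|u\|^2$ is the sum of this term and the average risk of $\hat\theta$, which is at least \eqref{eq:bayes}. Hence
\[
\E_\pi\|u\|^2\ge2s\log(p/s)+2(2-\varepsilon)n\log K-o(H).
\]
Let $\varepsilon\to0$.\qed

\subsection{Proof of Theorem \ref{thm:cov}}

By \eqref{eq:mgf}, the posterior probability in \eqref{eq:rate} is at most
\[
\min\{1,e^{B-\gamma x/8}\cW\}\le(e^{B-\gamma x/8}\cW)^a .
\]
Since $a\ge4/5$, Lemma \ref{lem:frac} gives \eqref{eq:rate}.

For \eqref{eq:prog}, put $\Xi_t=tE+\sqrt{t(1-t)}\,Z$. As a vector, $\Xi_t$ has covariance
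\[
\Gamma_t=t^2(I_n\otimes\Sigma)+t(1-t)I .
\]
Thus $\Gamma_t\preceq tI$, and its derivative in $t$ satisfies $\Gamma_t'\preceq I$. Define
\[
g(t,\Xi)=\log\int\exp\{\langle\Xi,x-\theta\rangle-\tfrac t2\|x-\theta\|^2\}\,d\bar\Pi,\qquad G(t)=\E g(t,\Xi_t).
\]
The normalized integrand at $\Xi=\Xi_t$ is the posterior used in $\hat\theta_t(Y+\sqrt{1/t-1}\,Z)$. Call its mean $\bar X_t$ and its covariance $\Omega_t$. Then
\[
\nabla_\Xi^2g=\Omega_t,\qquad\partial_tg=-\tfrac12\big(\tr\Omega_t+\|\bar X_t-\theta\|^2\big).
\]
This posterior is a finite mixture of $t$-strongly log-concave laws with modes of norm at most $\|\theta+\Xi/t\|$. So these derivatives grow at most polynomially in $\Xi$, uniformly for $t\in[\gamma,1]$. Gaussian integration by parts now gives, for $\gamma<t<1$,
\[
G'(t)=\tfrac12\E\tr\{(\Gamma_t'-I)\Omega_t\}-\tfrac12\E\|\bar X_t-\theta\|^2\le-\tfrac12\E\|\bar X_t-\theta\|^2 .
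\]
Lemma \ref{lem:mass} gives $G(1)\ge-B$. Lemma \ref{lem:frac} with $t=\gamma$ gives $G(\gamma)\le a^{-1}\log\E\cW^a\le C\gamma H$. By convexity of the loss,
\[
\E\|\tilde\theta-\theta\|^2\le\frac1{1-\gamma}\int_\gamma^1\E\|\bar X_t-\theta\|^2\,dt\le\frac{2(B+C\gamma H)}{1-\gamma},
\]
which is \eqref{eq:prog}.

For the last assertion, the upper bound follows from \eqref{eq:prog} with $\gamma=\max\{1/\log n,\,sK/H\}$. The lower bound follows from Theorem \ref{thm:minimax} by taking $\Sigma=I_p$.\qed

\end{document}
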